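# Global Minimization for Best Proximity Points of Contractions from Function Values: Optimal Number of Rounds and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T:U\to V$ be a contraction with constant $L$ between closed convex subsets of a Hilbert space, and let the proximal set $U_0$ be bounded and of finite dimension $m$. We ask whether $\|x-Tx\|$ can be globally minimized from its exact values alone. If $T(U_0)\subset V_0$, we give a randomized algorithm that reduces $\|x-Tx\|^2-d(U,V)^2$ by a factor $\varepsilon$ in $O((1-L)^{-2}\log(1/\varepsilon))$ rounds of $2m$ values. For $L$ near $1$, small $\varepsilon$ and large $m$, this number of rounds is optimal up to an absolute constant. Deterministic algorithms need exponentially many values. If $T$ is only assumed to have a best proximity point, the approximation threshold for polynomially many values is $\sqrt{1-L^2}/(1-2L^2)$ when $L<1/\sqrt2$, and is infinite otherwise. The constant $1/\sqrt2$ is also the threshold for common best proximity points of two contractions satisfying the inclusion, when only their total squared error is observed.

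*2020 Mathematics Subject Classification.* Primary 41A29; Secondary 47H09, 90C56, 68Q25

*Keywords.* best proximity point, global minimization problem, contraction, derivative-free algorithm, oracle complexity

## 1. Introduction

Best proximity points take the place of fixed points when a mapping sends its domain away from itself. Let $U,V$ be nonempty closed convex subsets of a real Hilbert space $H$, and let $T:U\to V$. Put
$$\delta=d(U,V),\qquad f(x)=\|x-Tx\|,\qquad \operatorname{ex}(x)=f(x)^2-\delta^2 .$$
We call $\operatorname{ex}(x)\ge0$ the *excess* at $x$. A point with zero excess is a *best proximity point* of $T$. As usual, $U_0\subset U$ and $V_0\subset V$ consist of the points that belong to a pair at distance $\delta$. We assume that they are nonempty.

The contraction principle takes the following well-known form.

**Theorem 1.1.** *If $T:U\to V$ is $L$-Lipschitz, $L<1$ and $T(U_0)\subset V_0$, then $T$ has a unique best proximity point. For $x_0\in U_0$, the iterates $x_{n+1}=P_UTx_n$ satisfy $\operatorname{ex}(x_n)\le L^{2n}\operatorname{ex}(x_0)$.*

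The interest of a best proximity point is that it is a global solution of the problem
$$\text{minimize } f(x)\ \text{ subject to } x\in U. \tag{1}$$
In general $f$ is neither smooth nor quasi-convex.

Building on the hybrid methods of Nakajo and Takahashi [1] and Takahashi *et al.* [2], Jacob *et al.* [3] and Suparatulatorn and Suantai [4] proposed algorithms for (1). Puangpee and Suantai [5], whose paper is our starting point, treated two mappings. These algorithms use the vector $Tx$ and solve an associated fixed point problem. For such problems, Park and Ryu [6] found the exact worst-case rate of deterministic methods. None of this says whether (1) can be solved from the values of its objective function.

General optimization theory does not settle the question either. Polyak's linear convergence theorem [7] requires a Lipschitz gradient. For nonsmooth nonconvex functions, Zhang *et al.* [8] and Cutkosky *et al.* [9] find approximate stationary points. Kornowski and Shamir [10] do so from function values, and Jordan *et al.* [11] studied the need for randomness. The recent exact-value lower bounds in [12, 13] concern convex functions.

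The purpose of this paper is to answer the question when $U_0$ is bounded and finite dimensional.

- Under the hypotheses of Theorem 1.1, exact values suffice for every $L<1$. A randomized algorithm needs $O((1-L)^{-2}\log(1/\varepsilon))$ rounds, against $O((1-L)^{-1}\log(1/\varepsilon))$ in Theorem 1.1 (Theorem 3.1).
- For $L$ near $1$ and in high dimension, this loss is unavoidable, even with exponentially many values (Theorem 3.2).
- Neither randomness nor the condition $L<1$ can be dropped (Theorem 3.3).
- If the inclusion $T(U_0)\subset V_0$ is weakened to the existence of a best proximity point, there is a sharp approximation factor. It becomes infinite at $L=1/\sqrt2$ (Theorems 3.4 and 3.5). Corollary 3.6 treats two mappings.

Our main algorithm combines Polyak's momentum [14], random sampling along a step from [8, 9], and Gupal's differences [15]. Our main lower bound uses randomly rotated chains, as in [16, 17]. The new tasks are to make the momentum variable track the unobserved point $P_UTx_n$, and to realize a long chain as the displacement function of a contraction.

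## 2. Preliminaries

We write $\mu=1-L^2$, $P_C$ for the metric projection onto $C$, and $B_R$ for the closed ball of radius $R$ about $0$ in $\mathbb R^m$.

**Definition 2.1.** A *value algorithm* is given $U$, $V$ and $L$, but not $T$. In each *round* it chooses finitely many points of $U$ and is told the exact values of $f$ there. Finally it outputs a point $\bar x\in U$. Its choices are measurable functions of the earlier answers and of a random seed. It is *deterministic* if it uses no seed. In lower bounds, the output counts as one value but not as a round. All other computations, including $P_{U_0}$, are free.

The first lemma is standard.

**Lemma 2.2.** *There is a vector $v$ such that $y-x=v$ whenever $x\in U$, $y\in V$ and $\|x-y\|=\delta$. The set $U_0$ is closed and convex, $V_0=U_0+v$, and $v\perp U_0-U_0$. If $T(U_0)\subset V_0$, then $\widetilde T=T-v$ maps $U_0$ into itself and $\operatorname{ex}(x)=\|x-\widetilde Tx\|^2$ on $U_0$.*

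*Proof.* Let $v$ be the unique element of least norm in the convex set $V-U$. Then $U_0=U\cap(V-v)$. For $x,x'\in U_0$, both vectors $v\pm(x-x')$ lie in $V-U$, so minimality gives $v\perp x-x'$. The rest follows. □

We identify the affine hull of $U_0$ with $\mathbb R^m$, $m\ge1$. The *standard pair of radius $R$* is $U=B_R\times\{0\}$, $V=B_R\times\{\delta\}$. Mappings $T:U\to V$ of this pair correspond to self-mappings $\widetilde T$ of $B_R$, and all of them satisfy $T(U_0)\subset V_0$.

**Lemma 2.3.** *([18]) An $L$-Lipschitz mapping from a subset of a Euclidean space into a Euclidean space has an $L$-Lipschitz extension to the whole space.*

**Lemma 2.4.** *([19]) If $e$ is uniform on the unit sphere of $\mathbb R^m$, then $\mathbb P(|\langle x,e\rangle|>s\|x\|)\le2\exp(-ms^2/2)$ for all $x$ and all $s>0$.*

Let $K\subset\mathbb R^m$ be compact and convex, with diameter $D$, and suppose it contains a cube $c+[0,r]^m$ with $r>0$. Fix $\sigma\in(0,1/2]$. For $x\in K$, draw $\xi$ uniformly from the cube and set
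$$X=(1-\sigma)x+\sigma\xi .$$
Then $X\in K$ and $\|X-x\|\le\sigma D$. Let $X^{i,0}$ and $X^{i,1}$ be the points obtained on replacing $\xi_i$ by $c_i$ and by $c_i+r$. For a Lipschitz function $g$ on $K$, define
$$\Gamma g(x)=\Big(\frac{g(X^{i,1})-g(X^{i,0})}{\sigma r}\Big)_{i=1}^m,\qquad g_\sigma(x)=\frac{\mathbb E\,g(X)}{1-\sigma}.$$

**Lemma 2.5.** *(cf. [15]) The function $g_\sigma$ is $C^1$, and*
$$\mathbb E\,\Gamma g(x)=\mathbb E\,\nabla g(X)=\nabla g_\sigma(x),\qquad \mathbb E\|\Gamma g(x)\|^2\le\mathbb E\|\nabla g(X)\|^2 .$$

*Proof.* The $i$th entry of $\Gamma g(x)$ is the conditional expectation of $\partial_ig(X)$ given $(\xi_l)_{l\ne i}$. This gives the first equality and, by Jensen's inequality, the estimate. The remaining claims follow by differentiating a convolution with the indicator of a cube. □

The next lemma produces a contraction with a prescribed displacement.

**Lemma 2.6.** *Let $0<L<1$ and let $Z\subset\mathbb R^N$ be compact and convex. Let $A:\mathbb R^N\to\mathbb R^N$ and $q:\mathbb R^N\to\mathbb R$ be locally Lipschitz, and put $G=\frac12\nabla q$. Suppose that $q>0$ on a neighbourhood of $Z$ and that, almost everywhere there,*

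(a) $4\|A\|^2\le q$;

(b) $\langle A'\xi,\xi\rangle\ge\mu\|\xi\|^2+2\|A'\xi\|^2+2\langle G,\xi\rangle^2/q$ *for all $\xi$;*

(c) $\langle G,A\rangle\ge\mu q+\|G\|^2$.

*Let $\bar q$ be the convolution of $q$ with a smooth even probability density supported in a sufficiently small ball. Then there are $\eta_0>0$ and $F:Z\times[-\eta_0,\eta_0]\to\mathbb R^{N+1}$ such that $I-F$ is $L$-Lipschitz and*
$$\|F(z,t)\|^2=\bar q(z)+t^2 .$$

*Proof.* Convolve both $A$ and $q$. Jensen's inequality preserves (a) and (b). Since $A$ is continuous and $G$ is locally bounded, (c) is preserved up to an arbitrarily small error. Thus we may suppose that $A$ and $q=\bar q$ are smooth, and that on $Z$ they satisfy (a), (b) and
$$2\langle G,A\rangle>\mu q+\|G\|^2. \tag{2}$$

Put $h=(q-\|A\|^2)^{1/2}$, $F_0=(A,h)$ and $B\xi=(\xi,0)-F_0'\xi$. We have $h\,h'\xi=\langle G,\xi\rangle-\langle A,A'\xi\rangle$, so (a) gives
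$$(h'\xi)^2\le3\langle G,\xi\rangle^2/q+\|A'\xi\|^2 .$$
By (b), $\|B\xi\|^2\le(1-2\mu)\|\xi\|^2$. Hence $\Sigma=L^2I-BB^{\mathsf T}$ is positive definite. Since $B^{\mathsf T}F_0=A-G$, inequality (2) gives
$$\langle\Sigma F_0,F_0\rangle=L^2q-\|A-G\|^2>h^2 .$$

We add a column to $B$, as in Parrott's completion theorem [20]. Let $b=h\Sigma F_0/\langle\Sigma F_0,F_0\rangle$. Then $\langle b,F_0\rangle=h$ and $\langle\Sigma^{-1}b,b\rangle<1$. The latter inequality means that $BB^{\mathsf T}+bb^{\mathsf T}<L^2I$.

Set $F_1(z,t)=F_0(z)+t(e_{N+1}-b(z))$. At $t=0$ we have $I-F_1'=[B\ \ b]$, which has norm less than $L$, and $\partial_t\|F_1\|^2=0$. Therefore the factor $(q+t^2)^{1/2}/\|F_1\|$ has value $1$ and gradient $0$ at $t=0$. Let $F$ be $F_1$ multiplied by this factor. By compactness, $\|I-F'\|\le L$ on the convex set $Z\times[-\eta_0,\eta_0]$ for some $\eta_0>0$. □

The last lemma supplies the vector field for our lower bound.

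**Lemma 2.7.** *For every integer $k\ge1$ there is a mapping $a:\mathbb R^{k^2}\to[0,\infty)^{k^2}$ such that:*

(i) $\langle a(w)-a(w'),w-w'\rangle\ge\|a(w)-a(w')\|^2$;

(ii) $\|a(w)\|\le\min\{\|w\|,1\}$, *and $a_i(w)>0$ implies $w_i>0$;*

(iii) *if $w_j\ge3/\sqrt k$ and $w_j\ge\max_iw_i-1/(2\sqrt k)$, then*
$$\sum_{i<j}w_ia_i(w)+2\sqrt k\,a_j(w)\ge\tfrac12 .$$

*Proof.* Let
$$\mathcal A=\Big\{a:\ 0\le a_i\le\tfrac1{\sqrt k},\ \sum_ia_i\le\sqrt k\Big\},\qquad (Ma)_i=a_i+\frac1k\sum_{l\le i}a_l .$$
We have $\langle M\xi,\xi\rangle\ge\|\xi\|^2$ for all $\xi$. So there is a unique $a=a(w)\in\mathcal A$ with
$$\langle Ma-w,a'-a\rangle\ge0\quad\text{for all }a'\in\mathcal A .$$
Adding two such inequalities gives (i). Clearly $a(0)=0$ and $\|a\|\le1$. If $a_i>0$, decreasing $a_i$ shows that $w_i\ge(Ma)_i>0$. This proves (ii).

For (iii) we may suppose that $a_j<1/\sqrt k$. Since $(Ma)_j\le2/\sqrt k$, we have $w_j-(Ma)_j\ge1/\sqrt k$. Increasing $a_j$ must therefore be infeasible, so $\sum_ia_i=\sqrt k$. Whenever $a_i>0$, moving mass from $i$ to $j$ gives
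$$w_i-(Ma)_i\ge w_j-(Ma)_j\ge1/\sqrt k .$$
In particular $w_i\ge1/\sqrt k$. For the last index $i$ with $a_i>0$ we have $(Ma)_i\ge1/\sqrt k$, and hence $(Ma)_j\ge1/(2\sqrt k)$. Thus
$$\tfrac12\le\sqrt k\,a_j+\frac1{\sqrt k}\sum_{i\le j}a_i\le2\sqrt k\,a_j+\sum_{i<j}w_ia_i .\qquad\square$$

## 3. Main Results

We begin with the algorithm. It uses $\Gamma$ with $K=U_0$, so each step is one round of $2m$ values. All random draws are independent.

**Theorem 3.1.** *Let $U_0$ have finite dimension $m$ and diameter $D<\infty$. Let $T:U\to V$ be $L$-Lipschitz with $L<1$ and $T(U_0)\subset V_0$. Put $\varphi=\frac12\operatorname{ex}$ and $\tau=\mu/200$. For $x_0=w_0\in U_0$ and $t_n$ uniform in $[0,1]$, define*
$$\begin{cases}x_{n+1}=x_n+\tau(w_n-x_n),\\ y_n=x_n+t_n(x_{n+1}-x_n),\\ w_{n+1}=P_{U_0}\big(w_n-2\tau(w_n-x_n)-\tfrac12\Gamma\varphi(y_n)\big).\end{cases}\tag{3}$$
*Then*
$$\mathbb E\operatorname{ex}(x_n)\le12\Big(1-\frac{\mu^2}{4000}\Big)^n\operatorname{ex}(x_0)+\frac{1080\,\sigma^2D^2}{\mu}.$$
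*In particular, let $0<\varepsilon\le1/2$ and $\operatorname{ex}(x_0)>0$. If $\sigma^2\le\mu\varepsilon\operatorname{ex}(x_0)/(4320D^2)$, then $O((1-L)^{-2}\log(1/\varepsilon))$ rounds give $\operatorname{ex}(x_n)\le\varepsilon\operatorname{ex}(x_0)$ with probability at least $1/2$.*

*Proof.* Let $F=I-\widetilde T$. This mapping is $2$-Lipschitz, and $\varphi=\frac12\|F\|^2$. Almost everywhere, $F-\nabla\varphi=(\widetilde T')^{\mathsf T}F$ has norm at most $L\|F\|$. Squaring gives
$$2\langle\nabla\varphi,F\rangle\ge\|\nabla\varphi\|^2+\mu\|F\|^2. \tag{4}$$
Since $\|F(X)-F(x)\|\le2\sigma D$, we also have
$$\varphi_\sigma\le2\|F\|^2+8\sigma^2D^2,\qquad \|F\|^2\le4\varphi_\sigma+8\sigma^2D^2. \tag{5}$$

Consider
$$\mathcal E_n=\tau^{-1}\varphi_\sigma(x_n)+\|w_n-\widetilde Tx_n\|^2 .$$
Condition on $(x_n,w_n)$, and write
$$F_n=F(x_n),\quad p=w_n-x_n,\quad e=w_n-\widetilde Tx_n=p+F_n,\quad b=2\tau p+\widetilde Tx_{n+1}-\widetilde Tx_n .$$
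Then $\|b\|\le3\tau\|p\|$ and $\langle p,b\rangle\ge\tau\|p\|^2$. Let $X$ be the random point used in $\Gamma\varphi(y_n)$, and let $G=\nabla\varphi(X)$. Integration along $[x_n,x_{n+1}]$ and Lemma 2.5 give
$$\varphi_\sigma(x_{n+1})-\varphi_\sigma(x_n)=\tau\,\mathbb E\langle G,p\rangle .$$
Since $\widetilde Tx_{n+1}\in U_0$, we have $\|w_{n+1}-\widetilde Tx_{n+1}\|\le\|e-b-\frac12\Gamma\varphi(y_n)\|$. Consequently
$$\mathbb E\,\mathcal E_{n+1}-\mathcal E_n\le\|e-b\|^2-\|e\|^2-\mathbb E\langle G,F_n-b\rangle+\tfrac14\mathbb E\|G\|^2. \tag{6}$$

The first difference on the right is at most
$$-2\tau\|p\|^2+6\tau\|p\|\|F_n\|+9\tau^2\|p\|^2\le-(\tau-9\tau^2)\|p\|^2+9\tau\|F_n\|^2 .$$
Put $\Lambda=5\tau\|p\|+2\sigma D$, so that $\|F(X)-F_n\|+\|b\|\le\Lambda$. By (4),
$$\langle G,F_n-b\rangle\ge\tfrac12\|G\|^2+\tfrac\mu2\|F(X)\|^2-\Lambda\|G\|\ge\tfrac14\|G\|^2+\tfrac\mu4\|F_n\|^2-\tfrac32\Lambda^2 .$$
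Here $\frac32\Lambda^2\le75\tau^2\|p\|^2+12\sigma^2D^2$. As $\mu=200\tau\le1$, inequality (6) becomes
$$\mathbb E\,\mathcal E_{n+1}-\mathcal E_n\le-\tfrac\tau2\|p\|^2-41\tau\|F_n\|^2+12\sigma^2D^2 .$$

By (5), $\tau\mathcal E_n\le3\|F_n\|^2+2\tau\|p\|^2+8\sigma^2D^2$. It follows that
$$\mathbb E\,\mathcal E_{n+1}\le(1-10\tau^2)\mathcal E_n+13\sigma^2D^2 .$$
Iterating from $w_0=x_0$, we get
$$\tau\,\mathbb E\,\mathcal E_n\le3(1-10\tau^2)^n\|F_0\|^2+(8+260/\mu)\sigma^2D^2 .$$
The second inequality in (5) gives the stated bound. Markov's inequality gives the last assertion. □

Next we show that no value algorithm needs fewer rounds, up to an absolute constant.

**Theorem 3.2.** *There are absolute constants $c>0$ and $L_0<1$ with the following property. For $L\in[L_0,1)$ and $\varepsilon\in(0,1/16]$ there is $\gamma>0$ such that, for all sufficiently large $m$ and all $\delta\ge0$, the following holds on the standard pair of radius $R=1/(1-L)$.*

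*If a value algorithm uses at most $c(1-L)^{-2}\log(1/\varepsilon)$ rounds and at most $e^{\gamma m}$ values, then there is an $L$-Lipschitz $T:U\to V$ for which*
$$\mathbb P\big(\operatorname{ex}(\bar x)\le\varepsilon\operatorname{ex}(0)\big)\le e^{-\gamma m}.$$

*Proof.* We construct a function that reveals one coordinate per round. The difficulty is that the descent inequality (4) must hold using only the revealed coordinates and the next one.

*Step 1: the construction.* Let $\beta>0$ be a small absolute constant, to be fixed in Step 3. Put
$$k=\lfloor\beta^3/\mu\rfloor,\qquad J=\lfloor\log_4(1/\varepsilon)\rfloor\ge2,\qquad N=Jk^2 .$$
We choose $L_0$ so that $k\ge1$. Split $\{1,\dots,N\}$ into consecutive blocks $I_1,\dots,I_J$ of size $k^2$. A superscript $s$ denotes restriction to $I_s$. Let $r_s=2^{-s}$, let $z_i^*=4r_s/\sqrt k$ for $i\in I_s$, and write $w=z^*-z$ for $z\in\mathbb R^N$.

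With the mapping of Lemma 2.7, put $a^s=r_sa(w^s/r_s)$. Let $p^s$ be the projection of $w^s$ onto the ball of radius $2r_s$ about $0$. Define
$$b=a+p+w/k,\qquad A=-\beta^2b .$$

Let $\eta>0$ be small, and put $\eta_1=\frac\eta2e^{-1/\eta}$. Let $\chi(t)$ equal $0$ on $[0,\eta_1]$, $\eta\log(t/\eta_1)$ on $[\eta_1,\eta/2]$, and $1$ afterwards. Define
$$\chi_i=\chi\Big(\max_{l\ge i}|z_l|\Big),\qquad \hat z_i=\chi_iz_i,\qquad \hat w=z^*-\hat z .$$
With the convention $\chi_0=1$, put
$$\theta_s=\chi_{(s-1)k^2},\qquad \Theta_s=\max_{j\in I_s}\big((N+1-j)\eta-\theta_sz_j\big)_+ ,$$
$$q=\beta^3\sum_{s=1}^J\Big(\min\{\|\hat w^s\|,r_s\}^2+\frac{\|\hat w^s\|^2}{k}+\frac{4r_s\Theta_s}{\sqrt k}\Big)+\|z\|^2-\|\hat z\|^2 .$$

This function has the following *chain property*: on the set where $|z_i|\le\eta_1$ for all $i\ge j$, the function $q-\|z\|^2$ depends only on $z_1,\dots,z_j$. Indeed, on that set $\chi_i=0$ for $i\ge j$, and the other $\chi_i$ depend only on $z_1,\dots,z_{j-1}$. In blocks starting after $j$, the function $\Theta_s$ is constant. In the block containing $j$, no later index gives a larger value than $j$, because $2\eta_1\le\eta$.

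*Step 2: three estimates.* We work on $Z'=\{\|z\|<R+1,\ |z_N|<\eta/2\}$. The symbol $\lesssim$ hides absolute constants independent of $\beta$. The symbol $o(1)$ denotes a quantity tending to zero uniformly as $\eta\to0$, with all other parameters fixed. Put
$$E_s=\min\{\|w^s\|,r_s\}^2+\|w^s\|^2/k,\qquad E=\sum_sE_s .$$
Since $E\ge w_N^2/k$, the function $E$ has a positive lower bound on $Z'$ independent of small $\eta$.

If $\Theta_s>0$, let $j_s$ be a maximizing index. Then $z_{j_s}\le N\eta$. This follows from $\Theta_s>0$ when $\theta_s=1$, and from the definition of $\theta_s$ otherwise. For small $\eta$ we obtain
$$w_{j_s}\ge3r_s/\sqrt k,\qquad \Theta_s\le w_{j_s}. \tag{7}$$
Hence $r_s\Theta_s/\sqrt k\le\min\{\|w^s\|^2,\ r_s^2+\|w^s\|^2/k\}\le E_s$. As $\hat z-z=o(1)$, this gives
$$\beta^3E-o(1)\le q\le5\beta^3E+o(1). \tag{8}$$

We have $|z_l|\,\|\nabla\chi_i\|\le\eta$ for $l\ge i$. Therefore, almost everywhere,
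$$\tfrac12\nabla q=-\beta^3g+o(1),\qquad g^s=\kappa_sy^s+\frac{2\iota_sr_s}{\sqrt k}\,e_{j_s}, \tag{9}$$
where
$$y_i=\chi_iw_i,\qquad \kappa_s=\mathbf 1_{\{\|\hat w^s\|<r_s\}}+1/k,\qquad \iota_s=\theta_s\mathbf 1_{\{\Theta_s>0\}} .$$
Let $a',p',b'$ denote derivatives with respect to $w$. We claim that
$$\|b\|^2\lesssim E, \tag{10}$$
$$\|\xi\|^2/k+\|b'\xi\|^2+\langle g,\xi\rangle^2/E\lesssim\langle b'\xi,\xi\rangle, \tag{11}$$
$$E/k+\|g\|^2\lesssim\langle g,b\rangle. \tag{12}$$

Estimate (10) follows from $\|b^s\|\le3\min\{\|w^s\|,r_s\}+\|w^s\|/k$.

For (11), put $\mathcal D_s=\|(a'\xi)^s\|^2+\|(p'\xi)^s\|^2+\|\xi^s\|^2/k$. Both $a$ and $p$ are firmly nonexpansive, so $\sum_s\mathcal D_s\le\langle b'\xi,\xi\rangle$. This controls the first two terms. For the third there are two cases.

- If $\|w^s\|<2r_s$, then $(p'\xi)^s=\xi^s$, and (7) gives $\|g^s\|\le3\|w^s\|\le6\sqrt{E_s}$.
- If $\|w^s\|\ge2r_s$, then $\kappa_s=1/k$, and $\|g^s\|\le3\sqrt{E_s/k}$.

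In both cases $|\langle g^s,\xi^s\rangle|\le6\sqrt{E_s\mathcal D_s}$. The Cauchy–Schwarz inequality proves (11).

For (12), put $\Delta_s=\langle g^s,b^s\rangle$. Every nonzero entry of $a$, $p$ and of the two summands of $g$ has the sign of the corresponding entry of $w$. Thus all products contributing to $\Delta_s$ are nonnegative. Keeping those of $\kappa_sy^s$ with $p^s+w^s/k$, we get
$$\Delta_s\ge\kappa_s\Big(\min\Big\{1,\frac{2r_s}{\|w^s\|}\Big\}+\frac1k\Big)\|y^s\|^2\ge\kappa_s^2\|y^s\|^2. \tag{13}$$

Suppose that $\iota_s=1$, and let $j=j_s$. For $i\in I_s$ with $i<j$, maximality gives $z_i\ge z_j+\eta$. One of $|z_i|,|z_j|$ is then at least $\eta/2$, so $\chi_i=1$. Also $w_j\ge\max_{i\in I_s}w_i-N\eta$. By (7), Lemma 2.7(iii) applies to $w^s/r_s$ and gives
$$\Delta_s\ge\frac1k\sum_{i\in I_s,\ i<j}w_ia_i+\frac{2r_s}{\sqrt k}a_j\ge\frac{r_s^2}{2k}. \tag{14}$$

Let $i_0$ be the first index with $\chi_{i_0}<1$. It exists because $|z_N|<\eta/2$. Say $i_0\in I_u$. Then $\theta_s=1$ for $s\le u$. Moreover $\Theta_u>0$, because $|z_{i_0}|<\eta/2$. Hence (14) holds for $s=u$, and
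$$\sum_{s\ge u}r_s^2/k\lesssim\Delta_u. \tag{15}$$
For $s<u$ we have $\iota_s\in\{0,1\}$. Thus (13)–(15) give $\|g\|^2\lesssim\langle g,b\rangle$.

For $s<u$ we also have $y^s=w^s$, and the first inequality in (13) gives $E_s/k\le\Delta_s$. For $s\ge u$, every coordinate of $I_s$ with $\chi_i<1$ satisfies $|w_i|\le5r_s/\sqrt k$. So $\|w^s\|^2\le\|y^s\|^2+25kr_s^2$, and
$$E_s/k\le\Delta_s+26r_s^2/k .$$
Together with (15), this proves (12).

*Step 3: the contraction.* We have $A=-\beta^2b$, $A'=\beta^2b'$ and $\mu\le\beta^3/k$. By (8)–(12), in each of the conditions (a)–(c) of Lemma 2.6, the side required to be smaller is $\lesssim\beta$ times the other side. The $o(1)$ errors are absorbed by the lower bound on $E$ and the term $\|\xi\|^2/k$. Fix $\beta\le1/2$ small enough, and then fix $\eta$. The lemma now applies to $Z=\{\|z\|\le R,\ |z_N|\le\eta/4\}$.

If all coordinates in $I_s$ have modulus at most $\eta$, then $E_s=17r_s^2+o(1)$. So, with $\eta$, the convolution radius and $\eta_0$ sufficiently small, we have
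$$\bar q(0)<6\beta^3\le1,\qquad \bar q(z)>16\beta^34^{-J}>\varepsilon\,\bar q(0), \tag{16}$$
the latter for all $z\in Z$ with $\max_{i\in I_J}|z_i|\le\eta_0$. We take both the radius and $\eta_0$ below $\eta_1/2$. Convolution changes $\|z\|^2$ by a constant. Hence $\Psi=\bar q-\|z\|^2$ has the chain property with $\eta_0$ in place of $\eta_1$.

Write $x=(z,t,x')\in\mathbb R^N\times\mathbb R\times\mathbb R^{m-N-1}$. On $W=\{x\in B_R:\ z\in Z,\ |t|\le\eta_0\}$ define $\widetilde Tx=((z,t)-F(z,t),0)$. This mapping is $L$-Lipschitz, and
$$\|x-\widetilde Tx\|^2=\|x\|^2+\Psi(z)\ge\bar q(z)\qquad(x\in W). \tag{17}$$
Extend it to $B_R$ by Lemma 2.3. The extension is a self-mapping, because $\|\widetilde Tx\|\le\|\widetilde T0\|+LR\le R$.

*Step 4: random rotation.* Conjugate $\widetilde T$ by a Haar-distributed orthogonal matrix with columns $u_1,\dots,u_m$. Now $z_i=\langle x,u_i\rangle$ and $t=\langle x,u_{N+1}\rangle$. Fix the seed of an algorithm with $(J-1)k^2$ rounds and at most $n$ values. Regard its output as one further round.

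Consider a simulated run in which a query $x$ in round $j$ is answered as if its excess were $\|x\|^2+\Psi(z_1,\dots,z_j,0,\dots,0)$. The queries in round $j$ then depend only on $u_1,\dots,u_{j-1}$. Given these vectors, each later $u_i$ is uniform on the unit sphere of their orthogonal complement. By Lemma 2.4, outside an event of probability at most
$$2n(N+1)\exp\big(-(m-N)\eta_0^2/(2R^2)\big), \tag{18}$$
every query in every round $j$ satisfies $|t|\le\eta_0$ and $|z_i|\le\eta_0$ for all $i\ge j$.

In that case all queries lie in $W$. By (17) and the chain property, the true run coincides with the simulated one. By (16), its output satisfies $\operatorname{ex}(\bar x)>\varepsilon\operatorname{ex}(0)$. Averaging over the seed, we find one rotation for which the success probability is at most (18). Since $(J-1)k^2\ge c(1-L)^{-2}\log(1/\varepsilon)$, the theorem follows with $\gamma=\eta_0^2/(5R^2)$. □

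The next theorem shows why Theorem 3.1 needs both randomness and $L<1$.

**Theorem 3.3.** *Consider the standard pair of radius $1$ and a value algorithm using at most $n$ values.*

(i) *Let the algorithm be deterministic, $0<L<1$ and $2n^2<e^{mL^2/32}$. Then $\operatorname{ex}(\bar x)\ge\operatorname{ex}(0)=1/16$ for some $L$-Lipschitz $T:U\to V$.*

(ii) *For any such algorithm, deterministic or not, there is a nonexpansive $T:U\to V$ with a best proximity point such that $\mathbb P(\operatorname{ex}(\bar x)<1/16)\le n4^{-m}$.*

*Proof.* (i) Answer each query as if its excess were $\|x\|^2+1/16$. Let $Y$ consist of the queries, the output and $0$. By Lemma 2.4 there is a unit vector $e$ with $|\langle x-y,e\rangle|\le\frac L4\|x-y\|$ for all $x,y\in Y$. The function $\ell(t)=t+\sqrt{t^2+1/16}$ is $2$-Lipschitz. Thus $x\mapsto\ell(\langle x,e\rangle)$ is $L$-Lipschitz from $Y$ to $[0,1]$. Extend it to an $L$-Lipschitz $\lambda:B_1\to[0,1]$, and put $\widetilde Tx=\lambda(x)e$. Since $\ell^2-2t\ell=1/16$, all the answers were correct.

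(ii) Choose $c$ uniformly in $B_1$ and put $\widetilde Tx=x-P_{B_{1/4}}(x-c)$. This nonexpansive mapping sends $x$ into the segment $[x,c]$, and $\|x-\widetilde Tx\|=\min\{\|x-c\|,1/4\}$. The answers do not depend on $c$ until a query comes within distance $1/4$ of it. Comparison of volumes and averaging complete the proof. □

We now drop the inclusion $T(U_0)\subset V_0$. For $L<1/\sqrt2$ put
$$\rho(L)=\frac{\sqrt{1-L^2}}{1-2L^2},\qquad c_L=\sqrt{1-L^2}-L>0 .$$

**Theorem 3.4.** *Let $U_0$ have finite dimension $m$ and diameter $D<\infty$. Let $T:U\to V$ be $L$-Lipschitz with $L<1/\sqrt2$, and suppose that it has a best proximity point $x^*$. For $\varepsilon>0$, put $\beta=c_L\varepsilon^2/(16(\rho(L)\delta+\varepsilon))$ and choose $\sigma\le1/2$ with $2\sigma D\le\beta$. For $x_0\in U_0$, define*
$$x_{n+1}=P_{U_0}\big(x_n-\tfrac\beta4\Gamma f(x_n)\big).$$
*Then the first $n$ with $f(x_n)\le\rho(L)\delta+\varepsilon$ has expectation at most $4D^2/\beta^2$. Each step, with the stopping test, is one round of $2m+1$ values.*

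*Proof.* Write $L=\sin\theta$, $\rho=\rho(L)=\cos\theta/\cos2\theta$ and $F=I-T$. Let $x=x^*+re\in U_0$, where $\|e\|=1$, $r>0$ and $f(x)>\rho\delta$.

The vector $F(x)-F(x^*)$ lies within distance $Lr$ of $re$. It therefore makes an angle at most $\theta$ with $e$. Also $F(x^*)=-v\perp e$. Hence $a=\langle F(x),e\rangle\ge0$ and
$$f(x)\le\omega(a):=\sqrt{a^2+(\delta+a\tan\theta)^2}.$$
On $[0,\infty)$ the function $\omega$ is increasing and $(1/\cos\theta)$-Lipschitz, and $\omega(L\rho\delta)=\rho\delta$. Thus
$$a\ge L\rho\delta+(f(x)-\rho\delta)\cos\theta .$$

The inequality $f(x+se)\ge\langle F(x+se),F(x)\rangle/f(x)$ gives $\langle\nabla f(x),e\rangle\ge a/f(x)-L$ at interior points of differentiability. Since $f$ is $2$-Lipschitz, $r\ge(f(x)-\rho\delta)/2$. We conclude that
$$\langle\nabla f(x),x-x^*\rangle\ge\frac{c_L(f(x)-\rho\delta)^2}{2f(x)} .$$
The right side is at least $2\beta$ when $f(x)\ge\rho\delta+\varepsilon/2$.

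Suppose that $f(x_n)>\rho\delta+\varepsilon$. The sample point $X$ then has $f(X)\ge\rho\delta+\varepsilon/2$. So $\langle\nabla f(X),x_n-x^*\rangle\ge2\beta-2\sigma D\ge\beta$. Conditionally on $x_n$, Lemma 2.5 gives
$$\mathbb E\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-\beta^2/4 .$$
Summing up to the stopping time proves the theorem. □

The factor $\rho(L)$ cannot be improved.

**Theorem 3.5.** *Let $0<\alpha\le\pi/4$, $L>\sin\alpha$ and $\delta=\cos2\alpha/\cos\alpha$. Let $U=B_2\times\{0\}$ and $V=\mathbb R^m\times[\delta,\infty)$. There is $\gamma>0$ such that the following holds for all large $m$. For every value algorithm using at most $e^{\gamma m}$ values, there is an $L$-Lipschitz $T:U\to V$ with a best proximity point such that $\mathbb P(f(\bar x)<1)\le e^{-\gamma m}$.*

For $0<L<1/\sqrt2$, letting $\alpha\uparrow\arcsin L$ excludes every factor below $\rho(L)$. For $L\ge1/\sqrt2$, letting $\alpha\uparrow\pi/4$ excludes every finite factor.

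*Proof.* Put
$$\ell(t)=t\sin\alpha+\sqrt{1+t^2\sin^2\alpha},\qquad t^*=\sin\alpha/\cos^2\alpha\le\sqrt2 .$$
For small $\eta>0$, define a plane curve $\zeta=(\zeta_1,\zeta_2)$ as follows. On $[-\eta,\eta]$ let $\zeta(t)=\ell(t)(\sin\alpha,\cos\alpha)$. Let $\zeta(t^*)=(t^*,\delta)$. Let $\zeta$ be affine on $[\eta,t^*]$ and constant on each of the two remaining half-lines.

We have $\ell'(0)=\sin\alpha$ and
$$\zeta(t^*)-\zeta(0)=t^*\sin\alpha\,(\sin\alpha,-\cos\alpha).$$
So for small $\eta$ the curve is $L$-Lipschitz, $\zeta_2\ge\delta$ and $\|\zeta\|\le2$.

For a unit vector $e\in\mathbb R^m$ put
$$T(x,0)=(\zeta_1(t)e,\ \zeta_2(t)),\qquad t=\langle x,e\rangle .$$
Then $(t^*e,0)$ is a best proximity point. For $|t|\le\eta$,
$$f^2=\|x\|^2-2t\,\ell(t)\sin\alpha+\ell(t)^2=\|x\|^2+1 .$$
Choose $e$ uniformly at random, and simulate the algorithm with the answers $\sqrt{\|x\|^2+1}$. If it uses $n$ values, Lemma 2.4 shows that all its points satisfy $|t|\le\eta$ except with probability at most $2n\exp(-m\eta^2/8)$. In that case the simulation is the true run, and $f(\bar x)\ge1$. Averaging gives the required $e$. □

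Finally we consider two mappings, as in [5].

**Corollary 3.6.** *Let $U_0$ have finite dimension $m$ and diameter $D<\infty$. Let $S,T:U\to V$ be $L$-Lipschitz mappings that send $U_0$ into $V_0$ and have a common best proximity point. Suppose that only the values of*
$$\Phi(x)=\tfrac12\big(\|x-Sx\|^2+\|x-Tx\|^2\big)-\delta^2$$
*are available.*

(i) *If $L<1/\sqrt2$, a point with $\Phi\le\varepsilon^2$ can be found in at most $1+1024D^2/(c_L\varepsilon)^2$ rounds of $2m+1$ values, in expectation.*

(ii) *If $L>1/\sqrt2$, there is $\gamma>0$ such that the following holds on the standard pair of radius $2$ for all large $m$. Every algorithm using at most $e^{\gamma m}$ values has $\mathbb P(\Phi(\bar x)<1)\le e^{-\gamma m}$ for some such $S,T$.*

*Proof.* (i) On the diagonal copy of $U_0$, the mapping $(x,x)/\sqrt2\mapsto(\widetilde Sx,\widetilde Tx)/\sqrt2$ is $L$-Lipschitz and has a fixed point. Its displacement is $\sqrt\Phi$. Apply Theorem 3.4 with target set $H\times H$, for which the gap is zero.

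(ii) Take the curve of Theorem 3.5 with $\alpha=\pi/4$, and a unit vector $e'\perp e$. Put $\widetilde Sx=\zeta_1(t)e+\zeta_2(t)e'$ and $\widetilde Tx=\zeta_1(t)e-\zeta_2(t)e'$. These self-mappings of $B_2$ both fix $t^*e$, and $\Phi(x)=\|x\|^2+1$ for $|t|\le\eta$. The same simulation applies. □

## 4. Examples

The first example shows that Theorem 3.1 covers objectives with nonconvex sublevel sets.

**Example 4.1.** On the unit disc, let $\widetilde T(x_1,x_2)=(0,-L(s-|x_1|)_+)$, where $0<L<1$ and $s=L/2$. This is an $L$-Lipschitz self-mapping. The excess equals $s^2+1/4$ at the points $(\pm s,1/2)$. At their midpoint it has the larger value $(1/2+Ls)^2$. Thus quasi-convexity can fail however small $L$ is.

The second example shows the constant $1/\sqrt2$ in one dimension.

**Example 4.2.** Let $U=[0,1]\times\{0\}$, $V=\mathbb R^2$ and $T(t,0)=(t/2,\ \kappa\min\{t,1-t\})$ with $\kappa>0$. Then $L=\sqrt{1/4+\kappa^2}$, and the origin is a fixed point. On $[1/2,1]$,
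$$f^2=t^2/4+\kappa^2(1-t)^2 .$$
The vertex $t=4\kappa^2/(1+4\kappa^2)$ lies in $(1/2,1)$ exactly when $L>1/\sqrt2$. It is then a strict local minimizer that is not global. For $L=5/6$ it lies at $t=16/25$, where $f=2/5$.

## 5. Conclusion

Under the hypotheses of Theorem 1.1, with $U_0$ bounded and finite dimensional, problem (1) can be solved globally from exact values of its objective. For $L$ near $1$, small $\varepsilon$ and in high dimension, the optimal number of rounds has order $(1-L)^{-2}\log(1/\varepsilon)$. If only the existence of a best proximity point is assumed, the sharp approximation factor is $\rho(L)$ for $L<1/\sqrt2$, and no finite factor is possible for larger $L$.

We have not determined the optimal total number of values, for which Theorem 3.1 gives $O(m(1-L)^{-2}\log(1/\varepsilon))$. Inexact values, the optimal rate in a fixed dimension, and the endpoint $L=1/\sqrt2$ in Corollary 3.6 also remain open.
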